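\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\J}{\bm{\jmath}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stationary mean-field games on networks and Wardrop equilibrium: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Here, we give a short proof of the correspondence, due to Al Saleh, Bakaryan, Gomes, and Ribeiro, between stationary first-order mean-field games (MFGs) on finite networks and Wardrop equilibria. Both directions follow from one identity. First, we show that the currents of every MFG solution form a Wardrop equilibrium. Then, we prove the converse under the cost conditions used in the original proof: round trips have positive cost, and switching costs satisfy a strict triangle inequality. The original requirement that current reach every node is not needed. Finally, when the cost conditions hold only with weak inequalities, we obtain an MFG solution with the same net current in each edge.
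\end{abstract}

\section{Introduction}

Steady flows of vehicles or pedestrians through a network can be described at two scales. In the model of Wardrop \cite{War52}, surveyed in \cite{CSM11}, each directed edge has a cost that depends on the flow, and agents use only the cheapest routes. In a mean-field game (MFG) \cite{LL06,HMC06}, a Hamilton--Jacobi equation and a transport equation describe the motion inside each edge, and the direction of travel is an unknown. For MFGs on networks, see \cite{CM16} in the second-order stationary case and \cite{AMMT22} in the first-order time-dependent case.

A link between the two descriptions was noticed in \cite{GMA19} and made precise by Al Saleh, Bakaryan, Gomes, and Ribeiro \cite{ABGR22}. They attach a directed network to a stationary first-order MFG. Their main theorem, Theorem 5.3, states that every MFG solution gives a Wardrop equilibrium on that network. Their Theorem 6.7 is a converse for equilibria in which every node is \emph{regular}, that is, lies on an arc with positive current. The proof of the converse builds the value function by following the current. It perturbs the equilibrium in four separate arguments: to exclude opposite currents, consecutive switches, and loops, and to compare two routes (Propositions 2.11 and 6.1, Lemma 6.4, and Proposition 6.5 there).

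Network optimization offers other ways to obtain the value function, because an equilibrium is a minimum-cost flow once the costs are frozen. One can invoke a duality theorem \cite{Roc84}. One can form the residual network of the equilibrium and exclude negative cycles in it \cite[Chapter 9]{AMO93}. One can also decompose the current into paths and loops and then argue with path flows, as in \cite{Smi79} or \cite[Proposition 1]{AN26}.

Our proof needs no duality theorem, residual network, or decomposition. We define the value function as the least cost of leaving the network, without asking where the current flows. We then compare the equilibrium with the single flow that sends every agent along a cheapest route. The identity that proves the direct implication turns this comparison into all the complementarity conditions at once. The remaining MFG equations are read off from the value function, with no further perturbation.

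The ingredients are classical. Lemma \ref{lem:id} is the reduced-cost identity, and the conclusion of Proposition \ref{pro:value} is complementary slackness \cite{AMO93}. The comparison flow is the all-or-nothing assignment of traffic theory \cite{She85}, and its cost advantage is the gap function of \cite{Hea82}. Shortest-path costs also serve as dual variables in \cite{AN26}. The fine that we use for nodes with no route to an exit is the big-$M$ device of linear programming. Our contribution is to combine these ideas into a direct proof of the whole correspondence. For the direct implication, the mechanism is that of \cite{ABGR22}, and we only remove its case analysis. The main simplification is in the converse.

In Section \ref{sec:W}, we recall the Wardrop model and prove the identity. Section \ref{sec:M} lists the MFG equations. In Section \ref{sec:MW}, we prove the direct implication (see Theorem \ref{thm:direct}). In Section \ref{sec:WM}, we prove the converse without regularity, for positive round-trip costs and switching costs that satisfy a strict triangle inequality (see Theorem \ref{thm:converse}). Strictness cannot simply be dropped (see Example \ref{ex}), but weak inequalities suffice to recover the net currents (see Proposition \ref{pro:weak}). No proof relies on a cited result.

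\section{Wardrop model on a directed network}\label{sec:W}

We begin with the directed model. We speak of \emph{nodes} and \emph{arcs} here, and we keep the words \emph{vertices} and \emph{edges} for the MFG. The data are as follows.

\begin{enumerate}
\item A finite \textbf{directed} network. The arc $a$ runs from the node $a^-$ to the node $a^+$.
\item Disjoint sets of \emph{entrance} and \emph{exit} nodes. No arc leaves an exit.
\item An entry current $B_x>0$ at each entrance $x$. At all other nodes, $B_x=0$.
\item For each vector of currents $\J=(j_a)\geq 0$, a real vector of costs $c(\J)=(c_a(\J))$. No sign, continuity, or monotonicity is assumed.
\end{enumerate}

We use the variational form of equilibrium from \cite{Smi79}.

\begin{definition}
A vector $\J\geq 0$ is \emph{admissible}, written $\J\in\mathcal A$, if it satisfies Kirchhoff's law
\begin{equation}\label{eq:adm}
\sum_{a^-=x}j_a-\sum_{a^+=x}j_a=B_x\qquad\text{at every non-exit node }x.
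\end{equation}
A \emph{Wardrop equilibrium} is a vector $\J^*\in\mathcal A$ such that
\begin{equation}\label{eq:W}
\ip{c(\J^*)}{\J^*-\J}\leq 0\qquad\text{for all }\J\in\mathcal A.
\end{equation}
\end{definition}

\begin{definition}
A \emph{potential} is a real function $w$ on the nodes that vanishes at the exits. Its \emph{slack} with respect to a cost vector $c$ is the vector $s$ given by
\[
s_a=c_a+w(a^+)-w(a^-).
\]
\end{definition}

Both directions of the correspondence rest on the next identity.

\begin{lemma}\label{lem:id}
For every cost vector $c$, every potential $w$, and every $\J\in\mathcal A$,
\begin{equation}\label{eq:id}
\ip{c}{\J}=\ip{B}{w}+\ip{s}{\J}.
\end{equation}
\end{lemma}

\begin{proof}
Multiply \eqref{eq:adm} by $w(x)$ and sum over $x$. Because $w$ vanishes at the exits, we get $\sum_a j_a\,(w(a^-)-w(a^+))=\ip{B}{w}$, which is \eqref{eq:id}.
\end{proof}

\section{Mean-field game on an undirected network}\label{sec:M}

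Next, we recall the model of \cite[Section 4]{ABGR22}.

\subsection{The data, the unknowns, and the costs}

\begin{enumerate}
\item \textbf{Network.} A finite \textbf{undirected} network $\Gamma$ has edges $e_k$ and vertices $v_i$. Some vertices are entrances, with entry currents $\iota_i>0$, and some others are exits. Each of these lies on exactly one edge, called an \emph{entry edge} or an \emph{exit edge}. No edge joins two entrances or two exits. The remaining vertices and edges are \emph{interior}. A crossing toward an entrance or away from an exit is \emph{backward}.

\item \textbf{Unknowns.} For each endpoint $v_i$ of $e_k$, there is a value $u_k^i\in\mathbb R$ and a current $j_k^i\geq0$ that flows in $e_k$ toward $v_i$. For a fixed ordering $(v_r,v_i)$ of the endpoints, the \emph{net current} is $j_k=j_k^i-j_k^r$. For distinct edges $e_k,e_l$ that meet at $v_i$, there is a \emph{transition current} $j_{kl}^i\geq0$ from $e_k$ to $e_l$.

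\item \textbf{Travel costs.} In $e_k$, the density $m$ is given by the system
\[
H_k(x,u_x,m)=0,\qquad -mD_pH_k(x,u_x,m)=j_k.
\]
The cost $c_k^i(j_k)$ is the least action needed to cross $e_k$ toward $v_i$ through this density. As in \cite{ABGR22}, the system enters the network problem only through these costs. We treat them as arbitrary real functions of $j_k$, except that backward crossings may cost $+\infty$.

\item \textbf{Switching costs.} Passing from $e_k$ to $e_l$ at $v_i$ costs a constant $\psi_{kl}^i\in\mathbb R\cup\{+\infty\}$. A transition of infinite cost is \emph{forbidden}, and its current is zero.
\end{enumerate}

Exit costs are zero, since any other exit cost can be charged as the travel cost of an auxiliary exit edge.

\subsection{The equations}

A pair $(u,\J)$ \emph{solves the MFG} if the following conditions hold for every edge $e_k$, both labelings $v_r,v_i$ of its endpoints, and every other edge $e_l$ at $v_i$.

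\paragraph{One direction of motion.}
\begin{equation}\label{eq:dir}
j_k^i\,j_k^r=0,\qquad j_{kl}^i\,j_{lk}^i=0.
\end{equation}

\paragraph{Optimality and complementarity.}
\begin{align}
u_k^r&\leq c_k^i(j_k)+u_k^i, &&\text{with equality if } j_k^i>0,\label{eq:edge}\\
u_k^i&\leq \psi_{kl}^i+u_l^i, &&\text{with equality if } j_{kl}^i>0.\label{eq:vertex}
\end{align}

\paragraph{Balance.} If $v_i$ is interior, then
\begin{equation}\label{eq:bal}
\sum_{l} j_{kl}^i=j_k^i,\qquad \sum_{l} j_{lk}^i=j_k^r.
\end{equation}
Summing these equations over $k$ gives conservation of current at $v_i$.

\paragraph{Entrances and exits.} If $v_r$ is an entrance, then
\begin{equation}\label{eq:in}
j_k^i=\iota_r,\qquad j_k^r=0.
\end{equation}
If $v_i$ is an exit, then
\begin{equation}\label{eq:out}
j_k^r=0,\qquad u_k^i\leq0,\qquad j_k^i\,u_k^i=0.
\end{equation}

\section{From the MFG to the Wardrop model}\label{sec:MW}

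Now, we describe the directed network $\bar\Gamma$ of \cite[Section 5]{ABGR22} and prove the direct implication.

\begin{enumerate}
\item The nodes are the pairs $(e_k,v_i)$ with $v_i$ an endpoint of $e_k$. Such a node is an entrance or an exit when $v_i$ is, and it has the same entry current. Thus, $u$ is a function on the nodes.
\item Each crossing that is not backward is an arc from $(e_k,v_r)$ to $(e_k,v_i)$, with current $j_k^i$ and cost $c_k^i(j_k)$.
\item Each transition that is not forbidden is an arc from $(e_k,v_i)$ to $(e_l,v_i)$, with current $j_{kl}^i$ and cost $\psi_{kl}^i$.
\end{enumerate}

We give the omitted moves zero current and write $\J$ for the currents in both models. At an entrance, \eqref{eq:adm} is the first equation in \eqref{eq:in}. At a node $(e_k,v_i)$ with $v_i$ interior, it reads
\begin{equation}\label{eq:K}
\sum_l j_{kl}^i-\sum_l j_{lk}^i=j_k^i-j_k^r.
\end{equation}
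On an arc $a$ of either kind, \eqref{eq:edge} and \eqref{eq:vertex} take the common form
\begin{equation}\label{eq:arc}
u(a^-)\leq c_a(\J)+u(a^+),\qquad\text{with equality if }j_a>0.
\end{equation}

\begin{remark}
In \cite{ABGR22}, forbidden transitions are kept as arcs of infinite cost. A competitor that uses one satisfies \eqref{eq:W} trivially, so omitting them does not change the equilibria of finite cost. We also write both costs of an edge as functions of the same net current, as in \cite[(4.7)]{ABGR22}. We read the expression $c_k^r(j_k^r-j_k^i)$ in Section 5 there as the same cost, written for the reversed orientation of $e_k$.
\end{remark}

The following is \cite[Theorem 5.3]{ABGR22}.

\begin{theorem}\label{thm:direct}
If $(u,\J^*)$ solves the MFG, then $\J^*$ is a Wardrop equilibrium on $\bar\Gamma$.
\end{theorem}

\begin{proof}
By \eqref{eq:bal} and \eqref{eq:in}, $\J^*\in\mathcal A$. Let $c=c(\J^*)$, and let $w$ be the potential that equals $u$ away from the exits. By \eqref{eq:out}, passing from $u$ to $w$ only raises the values at exits that receive no current. Hence, \eqref{eq:arc} gives $s\geq0$ and $\ip{s}{\J^*}=0$. By \eqref{eq:id}, for every $\J\in\mathcal A$,
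\[
\ip{c}{\J^*}=\ip{B}{w}\leq\ip{c}{\J}.\qedhere
\]
\end{proof}

\section{From the Wardrop equilibrium back to the MFG}\label{sec:WM}

Here, we reverse the preceding argument. We first construct the potential, for any model as in Section \ref{sec:W}. A \emph{walk} is a finite, possibly empty, sequence of consecutive arcs, and its cost is the sum of their costs. A \emph{path} is a walk that repeats no node.

\begin{proposition}\label{pro:value}
Let $\J^*$ be a Wardrop equilibrium and $c=c(\J^*)$. Then, there is a potential $w$ with $s\geq0$ and $\ip{s}{\J^*}=0$.
\end{proposition}

\begin{proof}
Fix $M>0$. Let $w(x)$ be the least cost of a walk that starts at $x$, where a fine $M$ is added if the walk does not end at an exit. This minimum is attained at one of the finitely many paths. Indeed, adding a unit current along a closed walk keeps $\J^*$ admissible, so closed walks have nonnegative cost by \eqref{eq:W}.

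No arc leaves an exit, so $w$ is a potential. Placing the arc $a$ before an optimal walk from $a^+$ shows that $s_a\geq0$. Thus, \eqref{eq:id} gives $\ip{B}{w}\leq\ip{c}{\J^*}$ for every $M$. Path costs before the fine are bounded independently of $M$, and $B_x>0$ at each entrance. Therefore, we can fix $M$ so large that no optimal path from an entrance is fined.

Send each entry current $B_x$ along an optimal path from $x$. These paths end at exits, so we obtain $\J\in\mathcal A$ with $\ip{c}{\J}=\ip{B}{w}$. By \eqref{eq:id} and \eqref{eq:W},
\[
0\leq\ip{s}{\J^*}=\ip{c}{\J^*}-\ip{B}{w}=\ip{c}{\J^*-\J}\leq0.\qedhere
\]
\end{proof}

We return to $\bar\Gamma$ and fix a Wardrop equilibrium $\J^*$. With the convention $\psi_{ll}^i=0$, consider the conditions
\begin{align}
c_k^i(j_k^*)+c_k^r(j_k^*)&\geq0 &&\text{for every edge }e_k=(v_r,v_i),\label{eq:round}\\
\psi_{pk}^i+\psi_{kl}^i&\geq\psi_{pl}^i &&\text{for all edges }e_p,e_k,e_l\text{ at }v_i\text{ with }k\neq p,l.\label{eq:tri}
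\end{align}
Condition \eqref{eq:round} and the case $p=l$ of \eqref{eq:tri} say that round trips have nonnegative cost. By \eqref{eq:edge} and \eqref{eq:vertex}, they are necessary for an MFG solution with these net currents. The case $p\neq l$ is the triangle inequality that is part of the model in \cite[(4.4)]{ABGR22}.

\begin{theorem}\label{thm:converse}
Let $\J^*$ be a Wardrop equilibrium on $\bar\Gamma$. Assume that \eqref{eq:round} holds, strictly on interior edges, and that \eqref{eq:tri} holds, strictly whenever its left side is finite. Then, there is $u$ such that $(u,\J^*)$ solves the MFG.
\end{theorem}

\begin{proof}
We drop the stars and take $w$ from Proposition \ref{pro:value}, so that $s_a\geq0$ and $s_aj_a=0$ on every arc. Set $u=w$ away from the exits. At an exit, set $u=-s_a$, where $a$ is the only arc that enters it.

\emph{Optimality.} Admissibility and the choice of $u$ give \eqref{eq:in}, \eqref{eq:out}, and \eqref{eq:arc}. Forbidden transitions satisfy \eqref{eq:vertex} trivially, so only the backward crossings remain. Equality holds in \eqref{eq:arc} on the arc of an entry edge, which carries current, and on the arc of an exit edge, by the choice of $u$. If such an arc points toward $v_i$, then \eqref{eq:round} yields
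\[
u_k^i=u_k^r-c_k^i(j_k)\leq c_k^r(j_k)+u_k^r.
\]
This is \eqref{eq:edge} for the backward crossing, whose current is zero.

\emph{Balance.} We claim that
\begin{equation}\label{eq:claim}
j_k^i\,j_k^r=0\qquad\text{and}\qquad j_{pk}^i\,j_{kl}^i=0\quad\text{for all }p,l\neq k.
\end{equation}
If the first product is positive, then $e_k$ is interior, and the two equalities in \eqref{eq:edge} add up to $c_k^i(j_k)+c_k^r(j_k)=0$, which is excluded. If the second is positive, then \eqref{eq:vertex} gives
\[
\psi_{pk}^i+\psi_{kl}^i=u_p^i-u_l^i\leq\psi_{pl}^i,
\]
which is also excluded. This proves \eqref{eq:claim}, which contains \eqref{eq:dir}. By \eqref{eq:claim}, each side of \eqref{eq:K} is a difference of two nonnegative numbers, at most one of which is nonzero. Taking positive and negative parts in \eqref{eq:K} gives \eqref{eq:bal}.
\end{proof}

\begin{remark}
Theorem \ref{thm:converse} contains \cite[Theorem 6.7]{ABGR22}. The statement there mentions only regularity. Its proof, however, uses Proposition 6.1 and Lemma 6.4 there, which assume positive round-trip and loop costs and the strict triangle inequality. These assumptions imply ours.

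The value functions also agree. In \cite{ABGR22}, the value at a regular node $x$ is the cost of a walk from $x$ to an exit along arcs with positive current. The slack vanishes on these arcs, so that cost telescopes to $w(x)=u(x)$. Such a walk exists when loops have positive cost. Indeed, by \eqref{eq:adm}, we can keep following the current until we meet an exit. No node repeats, because a closed walk with zero slack has zero cost.
\end{remark}

The next example shows that regularity cannot replace the strict inequalities.

\begin{example}\label{ex}
Let $\Gamma$ consist of $e_1=(v_1,v_2)$ and $e_2=(v_2,v_3)$, with entrance $v_1$, entry current $1$, and exit $v_3$. Take positive travel costs and zero switching costs. The admissible vectors have $j_1=j_2=1$, $j_{12}^2=1+t$, and $j_{21}^2=t$, where $t\geq0$. They all have the same cost, so all are Wardrop equilibria, and every node is regular. However, \eqref{eq:dir} fails for $t>0$.
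\end{example}

Finally, we show that needless motion of this kind is the only obstruction.

\begin{proposition}\label{pro:weak}
Let $\J^*$ be a Wardrop equilibrium on $\bar\Gamma$, and assume \eqref{eq:round} and \eqref{eq:tri}. Then, the MFG has a solution $(u,\J)$ with $j_k=j_k^*$ in every edge.
\end{proposition}

\begin{proof}
Take $w$ and $u$ as in the proof of Theorem \ref{thm:converse}. Let $F$ be the set of $\J\in\mathcal A$ that have the same net currents as $\J^*$ and satisfy $\ip{s}{\J}=0$. It is a closed set of nonnegative vectors that contains $\J^*$, so some $\J\in F$ minimizes $\sum_a j_a$. Because $c(\J)=c(\J^*)$, the optimality step applies to $(u,\J)$ unchanged. It remains to prove \eqref{eq:claim}.

If $j_k^i$ and $j_k^r$ are positive, lower both by a small $\sigma>0$. If $j_{pk}^i$ and $j_{kl}^i$ are positive, lower both by $\sigma$ and, when $p\neq l$, raise $j_{pl}^i$ by $\sigma$. By \eqref{eq:tri}, this last transition is not forbidden, and its slack is at most the sum of the other two slacks, hence zero. Either change stays in $F$ and lowers $\sum_a j_a$, which is a contradiction.
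\end{proof}

\end{document}
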